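# Optimal Coresets for Decision Trees of Signals in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-tree splits an $n\times m$ matrix (signal) $D$ recursively into $k$ rectangles and predicts one number on each. A $(k,\varepsilon)$-coreset of $D$ is a summary from which the squared error of every such tree can be recovered within a factor of $1\pm\varepsilon$. Jubran, Sanches, Newman and Feldman (2021) constructed one of size $(k\log N)^{O(1)}/\varepsilon^4$ in $O(kN)$ time, where $N=nm$.

We give a deterministic construction of size $O(k/\varepsilon^2)$ that takes $O(N)$ time, with absolute constants in both bounds. Like the earlier coreset, it handles all partitions into $k$ rectangles, recursive or not.

Both bounds are optimal. In particular, for polynomially bounded integer labels and $k/\varepsilon^2\le N^{0.99}$, the smallest summary of any kind has $\Theta(k\varepsilon^{-2}\log N)$ bits in the worst case. Our coreset is a sum of overlapping rectangles. We also show that the earlier approach, which summarizes the blocks of a partition, needs $\Omega(k^2/\varepsilon^4)$ blocks.

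## 1 Introduction

A regression tree fits a piecewise constant function to labeled data. When the data form a matrix, such as an image or a table of sensor readings, the pieces are axis-parallel rectangles. Training and tuning evaluate many candidate trees on the same matrix.

**The goal** is to compress the matrix once, so that the error of every candidate can be estimated without returning to the data.

**Challenges.** **(i) Relative error.** The error of a good tree may be arbitrarily small compared with the norm of the matrix, so additive guarantees do not suffice. **(ii) Crossings.** Two partitions into $k$ rectangles may cut each other into $k^2$ pieces, which cannot happen for intervals. **(iii) Time.** The construction should be much cheaper than finding an optimal tree.

### 1.1 Coresets

A coreset is a small data structure that approximates the loss of every model in a given family. For many problems it is a weighted subset of the input, evaluated with the original loss. This is impossible for trees, since a tree can isolate an omitted entry and give it a huge label [8, 11]. Coresets for trees therefore store regions of the grid and come with their own evaluation formula.

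### 1.2 Coresets for decision trees and their generalization

We identify the entry $(i,j)$ with the square $[i-1,i]\times[j-1,j]$, and an $n\times m$ signal $D$ with a vector in $\mathbb R^N$, where $N=nm$. Rectangles are axis-parallel and have integer corners. The indicator of the entries of a rectangle $R$ is $\mathbf 1_R$.

**Definition 1 ($k$-segmentation).** A *$k$-segmentation* $s$ consists of a partition of the grid into at most $k$ rectangles (*blocks*) and a real label for each block. We also write $s$ for the resulting vector. A *vertex* of $s$ is a corner of a block. If the partition is obtained by recursive axis-parallel cuts, then $s$ is a *$k$-tree* and its blocks are its *leaves*.

**Definition 2 (Loss function).** The loss of $s$ on $D$ is $\ell(D,s)=\|D-s\|^2$.

**Definition 3 (Coreset).** A *$(k,\varepsilon)$-coreset* of $D$ is a data structure that returns, for every $k$-segmentation $s$, an estimate $\tilde\ell(s)$ with
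$$|\tilde\ell(s)-\ell(D,s)|\le\varepsilon\,\ell(D,s),$$
in time that depends only on $k$ and on its own size. A *rectangle coreset* is one that consists of a number $\Gamma$ and a list $C$ of pairs $(R,c)$, where $R$ is a rectangle and $c\in\mathbb R$. Its size is $|C|$ and its estimate is
$$\tilde\ell(s)=\Gamma-2\langle g,s\rangle+\|s\|^2,\qquad g=\sum_{(R,c)\in C}c\,\mathbf 1_R. \tag{1}$$

Formula (1) takes $O(k|C|)$ time to evaluate, the same as a query in [8]. As in that paper, a rectangle can be stored as a constant number of labeled corner points, so the two measures of size agree up to a constant. Since $\tilde\ell(s)-\ell(g,s)$ does not depend on $s$, an optimal $k$-tree of $g$ is a $\frac{1+\varepsilon}{1-\varepsilon}$-approximation for $D$.

**Previous work.** For one-dimensional signals, coresets of size $O(k/\varepsilon^2)$, up to a logarithmic factor, go back to Rosman et al. [11]. The closest work is that of Jubran et al. [8], who treat matrices. Their main theorem gives size $(k\log N)^{O(1)}/\varepsilon^4$ in $O(kN)$ time. With the parameters in their appendix, this size is $O(k^{19}\log^5N/\varepsilon^4)$. To our knowledge, their theorem has not been improved.

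In databases, segmentations are known as histograms. Near-optimal histograms can be extracted from sketches and "robust approximations" in one dimension [6, 7] and in more dimensions [10, 14], with space bounds that grow with $N$. Ta and Vu [13] recently gave nearly tight streaming bounds for finding a single split with additive error.

This leaves three questions. **(i):** Can the size for matrices be linear in $k$ and independent of $N$? **(ii):** Can such a coreset be built in linear time? **(iii):** What is the smallest possible size?

### 1.3 Our Contribution

We answer all three questions.

**(i):** Every signal has a $(k,\varepsilon)$-coreset of size $O(k/\varepsilon^2)$; see Theorem 11.

**(ii):** This coreset can be computed deterministically in $O(N)$ time, for all values of $k$ and $\varepsilon$; see Algorithm 2.

**(iii):** Rectangle coresets need size $\Omega(\min\{N,k/\varepsilon^2\})$. Arbitrary data structures need $\Omega(k\varepsilon^{-2}\log N)$ bits when $k/\varepsilon^2\le N^{0.99}$, and our coreset attains this bound; see Corollary 12 and Theorem 13.

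**(iv):** The factor $\varepsilon^{-4}$ in [8], and a quadratic dependence on $k$, are unavoidable for the method used there; see Theorem 14.

### 1.4 Novel technique: wavelets meet boosting

Two known ideas each go part of the way. The first is to keep the largest wavelet coefficients of the signal, as in [7]. This is fast, but a corner of a rectangle affects about $\log^2N$ coefficients, and that factor enters the size. The second is to add trees to an approximation as long as some tree correlates with the residual. This is gradient boosting [4], analyzed by the energy argument of weak regularity [5, 15]; see also [6]. It loses no logarithm, but each round solves a tree optimization problem on the whole signal.

We combine the two. A wavelet-like decomposition with only eleven levels per axis, and a large branching factor $B$, splits the problem into orthogonal problems on $B\times B$ grids. Every query has $O(k)$ relevant leaves over all these grids together. Hence only $O(k/\varepsilon^2)$ grids matter, and we can run boosting on each separately, in $O(B^{11})$ time.

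The part of the signal that is too coarse for eleven levels is stored exactly, using $O(N/B^{11})$ rectangles. The choice $B^{11}\approx N\varepsilon^2/k$ then gives both the optimal size and linear time.

The construction uses three further known tools. Dynamic programming over trees, together with binary space partitions and hierarchies of constant depth, appears in [9]. A penalty per leaf is standard in tree fitting; see e.g. [3]. Sharing a budget among subproblems through one Lagrange multiplier is classical in bit allocation [12].

### 1.5 Preliminaries

Running times count arithmetic operations and comparisons. In Sections 2–4 we make two assumptions, without loss of generality.

First, $n,m\ge2$ are powers of two. Otherwise, pad $D$ and the queries with zeros. This preserves the loss, multiplies $N$ by at most four, and adds at most two blocks to a query. The output rectangles can then be clipped to the original grid without changing (1).

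Second, $N\ge k/\varepsilon^2$. Otherwise, listing all entries, with $\Gamma=\|D\|^2$, gives an exact coreset of the required size.

We fix
$$L=11,\qquad \eta=\varepsilon/500,\qquad V=4L^2k,\qquad K=32V,$$
and let $B\ge 2$ be the smallest power of two with $B^L\ge N\varepsilon^2/k$. Thus
$$N\varepsilon^2/k\le B^L\le 2^LN\varepsilon^2/k. \tag{2}$$

We use linear-time selection [2] and the following theorem.

**Binary space partition theorem [1].** Every partition of a rectangle into $j$ rectangles can be refined, by recursive axis-parallel cuts, into at most $2j$ rectangles.

**Paper organization.** Section 2 decomposes the signal into windows. Section 3 fits an initial tree in each important window, and Section 4 turns these trees into a coreset. Section 5 gives the lower bounds and Section 6 concludes. All proofs are in the appendix.

## 2 Multiscale Windows

Consider the axis $[0,n]$. For each level $l\in\{1,\dots,L\}$ with $B^{l-1}<n$, divide the axis into consecutive intervals of length $\min\{n,B^l\}$, called *windows*. Each window $X$ consists of at most $B$ *cells* of length $B^{l-1}$.

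Let $X^\circ$ be the interior of $X$ relative to $[0,n]$. An endpoint of $X$ therefore belongs to $X^\circ$ exactly when it equals $0$ or $n$. The operator $\pi_X$ on $\mathbb R^n$ averages a vector over each cell of $X$, subtracts its mean over $X$, and sets it to zero outside $X$. If $X=[0,n]$, the mean is not subtracted.

Do the same on the axis $[0,m]$. A *window of the grid* is a product $Q=X\times Y$ of windows of any two levels, and its cells are the products of their cells. Define
$$Q^\circ=X^\circ\times Y^\circ,\qquad \Pi_Q=\pi_X\otimes\pi_Y,\qquad \Pi_0=\mathrm{Id}-\sum_Q\Pi_Q .$$
For $z\in\mathbb R^N$, let $z_Q\in\mathbb R^N$ be obtained by averaging $z$ over each cell of $Q$ and setting it to zero outside $Q$. Then $\Pi_Qz=\Pi_Qz_Q$. A rectangle is *active* in $Q$ if it has a corner in $Q^\circ$. We write $v_Q(s)$ for the number of vertices of $s$ in $Q^\circ$.

**Lemma 4.**

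1. $\Pi_0$ and the $\Pi_Q$ are orthogonal projections with pairwise orthogonal ranges.
2. If $R$ is not active in $Q$, then $\Pi_Q\mathbf 1_R=0$. If $R$ is a rectangle made of cells of $Q$, then $\Pi_Q\mathbf 1_R$ is a combination of at most four rectangle indicators, with coefficients in $[-1,1]$.
3. Every $k$-segmentation $s$ satisfies $\sum_Qv_Q(s)\le V$ and $\sum_Q\|D_Q-s_Q\|^2\le L^2\ell(D,s)$.
4. $\Pi_0D$ is a combination of at most $3k/\varepsilon^2$ rectangle indicators, with coefficients of magnitude at most $\|D\|$. This combination, and all $D_Q$ and $\|\Pi_QD\|^2$, can be computed in $O(N)$ time.

Let $\mathcal H$ consist of the $\lceil 2V/\eta^2\rceil$ windows with the largest values of $\|\Pi_QD\|^2$, or of all windows if there are fewer. We call these windows *heavy*. The others can be discarded.

**Lemma 5.** Every $k$-segmentation $s$ satisfies
$$\Big|\sum_{Q\notin\mathcal H}\langle\Pi_QD,s\rangle\Big|\le2\eta\,\ell(D,s).$$

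## 3 Local Bi-criteria Approximation

A long block of a query may cross many windows. By Lemma 4, it matters only in those where it is active, so we count leaves as follows.

**Definition 6 (Local tree).** A *local tree* $t$ of a window $Q$ is a tree on $Q$ whose cuts follow cell boundaries, extended by zero outside $Q$. A leaf is *paid* if it is active in $Q$ and has a nonzero label. The number of paid leaves is $\kappa(t)\le B^2$.

Only paid leaves contribute to $\Pi_Qt$. Local trees are easy to optimize, and they represent the cell averages of all queries.

**Lemma 7.** Let $z$ be constant on the cells of $Q$ and zero outside $Q$. In $O(B^9)$ time we can find, for every $j\in\{0,\dots,B^2\}$, a local tree that minimizes $\|z-t\|^2$ subject to $\kappa(t)\le j$.

**Lemma 8.** For every segmentation $s$ and window $Q$, there is a local tree $t$ that equals $s_Q$ as a vector and has $\kappa(t)\le32\,v_Q(s)$.

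**Choosing a price.** We now set one price $\lambda$ per paid leaf, common to all heavy windows. For $Q\in\mathcal H$ and $j\in\{0,\dots,B^2\}$, let
$$e_Q(j)=\min\{\|D_Q-t\|^2:\kappa(t)\le j\}.$$
Let $\check e_Q$ be the greatest convex function on this range that is at most $e_Q$, and put $\mu_{Q,j}=\check e_Q(j-1)-\check e_Q(j)$ for $j\ge1$.

Remove the $K$ largest numbers from the list of all $\mu_{Q,j}$, or all of them if there are fewer. Let $\lambda$ be the sum of the remaining numbers, divided by $K$. Finally, define
$$\Phi_Q(t)=\|D_Q-t\|^2+\lambda\kappa(t),$$
and let $b_Q$ be a local tree that minimizes $\Phi_Q$, with ties broken in favor of fewer paid leaves.

**Lemma 9.**

1. $0\le\lambda K\le L^2\ell(D,s)$ for every $k$-segmentation $s$.
2. $\sum_{Q\in\mathcal H}\Phi_Q(b_Q)\le2\lambda K$.
3. $\sum_{Q\in\mathcal H}\kappa(b_Q)\le2K$.

The trees $b_Q$ need not agree where their windows overlap. In particular, we never compute a global segmentation of $D$.

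## 4 Coreset Construction

**Overview of Algorithm 1.** The algorithm starts from $b_Q$ and takes small steps along any tree that correlates too strongly with the residual. Each step reduces the squared norm of the residual by an amount that pays for its new leaves. If the budget of the window already covers all its cells, the window is stored exactly. This shortcut bounds the number of rounds in terms of $B$ alone.

> **Algorithm 1: Boost$(Q)$**
>
> 1. If $\Phi_Q(b_Q)>\eta^2\lambda B^2$, return $f:=D_Q$.
> 2. Set $f:=b_Q$.
> 3. While some local tree $t$ and sign $\sigma\in\{-1,1\}$ satisfy
> $$\sigma\,\langle\Pi_Q(D-f),\,t-b_Q\rangle>\eta\,\Phi_Q(t),$$
> set $f:=f+\sigma\frac{\eta}{4}(t-b_Q)$.
> 4. Return $f$.

**Lemma 10.** Algorithm 1 can be implemented in $O(B^{11})$ time, and its output $f$ has the following properties.

1. $|\langle\Pi_Q(D-f),t-b_Q\rangle|\le\eta\,\Phi_Q(t)$ for every local tree $t$.
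2. $\Pi_Qf$ is obtained as a combination of at most $4\kappa(b_Q)+16\Phi_Q(b_Q)/(\eta^2\lambda)$ rectangle indicators, where the second term is omitted if $\lambda=0$. The coefficients have magnitude at most $4B^2\|D\|$.

**Overview of Algorithm 2.** The coreset is the sum of the coarse part $\Pi_0D$ and the boosted heavy windows. Lemma 10 controls the correlation of a residual with the difference between a query and $b_Q$. Its correlation with $b_Q$ itself does not depend on the query, so it is stored in $\Gamma$.

> **Algorithm 2: Rectangle-Coreset$(D,k,\varepsilon)$**
>
> 1. Compute $\Pi_0D$ and the heavy windows $\mathcal H$, as in Section 2.
> 2. Compute $\lambda$ and the trees $b_Q$, as in Section 3.
> 3. For each $Q\in\mathcal H$, set $f^Q:=\text{Boost}(Q)$ and $r^Q:=\Pi_Q(D-f^Q)$.
> 4. Let $C$ list the rectangles and coefficients of $g:=\Pi_0D+\sum_{Q\in\mathcal H}\Pi_Qf^Q$.
> 5. Return $C$ and $\Gamma:=\|D\|^2-2\sum_{Q\in\mathcal H}\langle r^Q,b_Q\rangle$.

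**Theorem 11 (Coreset).** For every $n\times m$ signal $D$, integer $k\ge1$ and $\varepsilon\in(0,1)$, Algorithm 2 returns a $(k,\varepsilon)$-coreset of $D$ of size $O(k/\varepsilon^2)$. The algorithm is deterministic and takes $O(nm)$ time. Both hidden constants are absolute.

**Coreset size.** The size bound does not rely on numbers of high precision.

**Corollary 12.** If the labels of $D$ are integers of magnitude $N^{O(1)}$ and $k/\varepsilon^2\le N$, then $D$ has a $(k,\varepsilon)$-coreset of $O(k\varepsilon^{-2}\log N)$ bits.

## 5 Lower Bounds

Linear time is necessary, since a single unread entry can decide whether the zero tree has zero loss. The size is also optimal, even if only trees are queried.

**Theorem 13.** Let $k\ge8$, $\varepsilon\in(0,1/4]$, $n,m\ge4$, and $S=\min\{N,k/\varepsilon^2\}$.

1. For some $n\times m$ signal, every rectangle $(k,\varepsilon)$-coreset has size $\Omega(S)$, even with arbitrary real coefficients.
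2. Any scheme that encodes all $\{0,1\}$-valued $n\times m$ signals, so that the loss of every $k$-tree can be recovered within a factor of $1\pm\varepsilon$, uses $\Omega(S\log(2N/S))$ bits in the worst case.

For $k/\varepsilon^2\le N^{0.99}$, the second bound matches Corollary 12.

**Why overlapping rectangles?** Call a partition of the grid into rectangles *$(k,\varepsilon)$-stable* for $D$ if
$$|\ell(D',s)-\ell(D,s)|\le\varepsilon\,\ell(D,s)$$
for every $k$-tree $s$ and every $D'$ obtained from $D$ by permuting labels within blocks. The error analysis in [8] applies to every arrangement of labels that has the right sum and sum of squares in each block. It therefore requires a stable partition.

**Theorem 14.** For every $k\ge3$ and $\varepsilon\in(0,1/100]$, there is a binary signal for which every $(k,\varepsilon)$-stable partition has $\Omega(k^2/\varepsilon^4)$ blocks.

## 6 Conclusions and Future Work

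Coresets for decision trees of matrices have optimal size $\Theta(k/\varepsilon^2)$, in the senses of Theorem 13, and can be built in linear time. The result is theoretical. Our constants are large, we report no experiments, and the output is not a weighted sample that can be passed directly to an existing library.

A practical version is one direction for future work. Another is the extension to tensors. The obstacle there is Lemma 8, because averaging a three-dimensional tree along one axis can superimpose two unrelated planar trees.

## A Multiscale Windows

**Proof of Lemma 4.**

*Part 1.* For $0\le l\le L$, let $A_l$ average over consecutive intervals of length $B^l$ if $B^l<n$, and let $A_l=0$ otherwise. These are orthogonal projections with decreasing ranges, and $A_0=\mathrm{Id}$. Hence the differences $A_{l-1}-A_l$ are orthogonal projections with pairwise orthogonal ranges.

The operator $A_{l-1}-A_l$ is block diagonal, and its blocks are the $\pi_X$ of level $l$. So the $\pi_X$ are orthogonal projections with pairwise orthogonal ranges, and they sum to $\mathrm{Id}-A_L$. The same holds on the second axis, with operators $A'_l$. Taking tensor products proves Part 1 and gives
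$$\Pi_0=A_L\otimes\mathrm{Id}+\mathrm{Id}\otimes A'_L-A_L\otimes A'_L. \tag{3}$$

*Part 2.* Let $R=I\times J$ be inactive. Then $I$ has no endpoint in $X^\circ$, or $J$ has none in $Y^\circ$; say the former. It follows that $X\ne[0,n]$ and that $\mathbf 1_I$ is constant on $X$. Thus $\pi_X\mathbf 1_I=0$.

If $I$ is an interval made of cells of $X$, then $\pi_X\mathbf 1_I$ equals $\mathbf 1_I$ or $\mathbf 1_I-\frac{|I|}{|X|}\mathbf 1_X$. The product of two such expressions has at most four terms.

*Part 3.* For each of the at most $L^2$ pairs of levels, the windows partition the entries and the sets $Q^\circ$ are disjoint. The first bound follows because $s$ has at most $4k$ vertices. The second follows because averaging does not increase the norm.

*Part 4.* Each term of (3), applied to $D$, is zero or consists of at most $N/B^L$ rectangles labeled by averages of $D$. By (2), $N/B^L\le k/\varepsilon^2$. All the required averages and norms take $O(N)$ time for each pair of levels, and there are $O(1)$ pairs. ∎

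**Proof of Lemma 5.** We may assume that some window is not heavy. Let $\tau$ be the largest value of $\|\Pi_QD\|^2$ over such windows, and write $\ell=\ell(D,s)$.

By Lemma 4, $\Pi_Qs\neq0$ only if $v_Q(s)\ge1$, which holds for at most $V$ windows. Hence at least $2V/\eta^2-V\ge V/\eta^2$ heavy windows have $\Pi_Qs=0$. By orthogonality,
$$\ell\ge\sum_{Q\in\mathcal H}\|\Pi_Q(D-s)\|^2\ge V\tau/\eta^2 .$$
Let $\Pi$ be the sum of $\Pi_Q$ over the windows $Q\notin\mathcal H$ with $\Pi_Qs\ne0$. Then $\|\Pi D\|^2\le V\tau\le\eta^2\ell$, and so
$$\|\Pi s\|\le\|\Pi D\|+\|D-s\|\le2\sqrt\ell .$$
The sum in the lemma equals $\langle\Pi D,\Pi s\rangle$, whose magnitude is at most $2\eta\ell$. ∎

## B Local Bi-criteria Approximation

**Proof of Lemma 7.** We use dynamic programming over pairs $(R,j)$, where $R$ is a rectangle of cells and $j$ is a budget of paid leaves.

One option is to make $R$ a leaf. Its best label is the mean of $z$ on $R$, unless $R$ is active and $j=0$, in which case the label must be zero. The other options cut $R$ in one of $O(B)$ ways and divide the budget in one of $O(B^2)$ ways. There are $O(B^6)$ pairs, and each takes $O(B^3)$ time. ∎

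**Proof of Lemma 8.** Let $Q=X\times Y$ and $v=v_Q(s)$.

**Step 1: restriction.** Intersect the blocks of $s$ with $Q$. An endpoint of $I\cap X$ that lies in $X^\circ$ is also an endpoint of $I$, and likewise for $Y$. The resulting partition of $Q$ thus has at most $v$ vertices in $Q^\circ$.

**Step 2: averaging.** Average along the first coordinate over each cell of $X$. We construct a partition of $Q$ on whose blocks the result is constant.

For every old block $I\times J$, let $I^-$ be the union of the cells of $X$ contained in $I$. If $I^-$ is nonempty, take $I^-\times J$ as a new block. Averaging does not change the function there.

Now fix a cell $X'$ of $X$. Say that an old block $I\times J$ *breaks* $X'$ if $I$ has an endpoint strictly inside $X'$. A strip $X'\times[j-1,j]$ either lies in one old block, and is then already covered, or meets only blocks that break $X'$. So the uncovered part of $X'\times Y$ is the union of the sets $X'\times J$ over the blocks $I\times J$ that break $X'$.

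Cut this part at the endpoints of all those intervals $J$, and take the pieces as new blocks. An old block that meets a piece spans it in the second coordinate. The average is therefore constant on the piece.

Every new vertex arises from an old vertex by rounding its first coordinate up or down to a cell boundary. Rounding fixes the endpoints of $X$, so a new vertex in $Q^\circ$ arises from an old vertex in $Q^\circ$. The number of vertices in $Q^\circ$ thus at most doubles.

Repeat this step along the second coordinate. We obtain a partition of $Q$ into rectangles of cells, on which $s_Q$ is constant, with at most $4v$ vertices in $Q^\circ$. A point is a corner of at most four blocks, so at most $16v$ blocks are active.

**Step 3: forming a tree.** An inactive block has the form $X\times J$ or $I\times Y$. Two distinct blocks cannot have opposite forms, since they would overlap. We can therefore separate all inactive blocks by parallel cuts across $Q$, and they become unpaid leaves.

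Each remaining strip is partitioned by active blocks. The binary space partition theorem, applied to each strip, gives at most $32v$ further leaves in total. Finally, round every cut down to a cell boundary and drop empty leaves. This rounding is monotone and fixes all block boundaries, so each leaf stays inside its block. Label the leaves by $s_Q$. ∎

**Proof of Lemma 9.** We have $e_Q\ge0$ and $e_Q(B^2)=0$, so the same holds for $\check e_Q$. By convexity,
$$\mu_{Q,1}\ge\dots\ge\mu_{Q,B^2}\ge0,\qquad \check e_Q(j)=\sum_{i>j}\mu_{Q,i}.$$
In particular, $\lambda\ge0$.

*Part 1.* Let $j_Q$ be the number of paid leaves of the tree that Lemma 8 gives for $s$ and $Q$. By Lemma 4, $\sum_Qj_Q\le32V=K$. The double sum below therefore omits at most $K$ of the numbers $\mu_{Q,i}$, and
$$\lambda K\le\sum_{Q\in\mathcal H}\sum_{i>j_Q}\mu_{Q,i}\le\sum_{Q\in\mathcal H}e_Q(j_Q)\le\sum_{Q\in\mathcal H}\|D_Q-s_Q\|^2\le L^2\ell(D,s).$$

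*Part 2.* By the choice of $b_Q$, the affine function $j\mapsto\Phi_Q(b_Q)-\lambda j$ is at most $e_Q$, and hence at most $\check e_Q$. Taking $j$ to be the number of indices $i$ with $\mu_{Q,i}>\lambda$ gives
$$\Phi_Q(b_Q)\le\lambda j+\check e_Q(j)=\sum_i\min\{\lambda,\mu_{Q,i}\}.$$
Sum over $Q\in\mathcal H$. The removed numbers contribute at most $\lambda K$. The remaining numbers contribute at most their sum, which is $\lambda K$.

*Part 3.* If $\lambda>0$, this follows from Part 2. If $\lambda=0$, then $j_0=\kappa(b_Q)$ is the least $j$ with $e_Q(j)=0$. Suppose $j_0\ge1$. For small $\delta>0$, the convex function $\delta\max\{j_0-j,0\}$ is at most $e_Q$. Hence $\mu_{Q,j_0}>0$, and so $\mu_{Q,1},\dots,\mu_{Q,j_0}$ are all positive. Since $\lambda=0$, at most $K$ of the numbers $\mu_{Q,i}$ are positive in total. ∎

## C Coreset Construction

**Proof of Lemma 10.** Write $b=b_Q$, $\Phi=\Phi_Q$ and $r=\Pi_Q(D-f)$. Comparing $b$ with the zero tree gives $\Phi(b)\le\|D\|^2$, and hence $\|b\|\le2\|D\|$. Every label of a tree $t$ has magnitude at most $\|t\|$.

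**Case (a): $\lambda=0$.** Then $\Phi(b)=0$ and $b=D_Q$. The algorithm returns $f=b$, with $r=0$. By Lemma 4, $\Pi_Qf$ uses at most $4\kappa(b)$ rectangles, with coefficients of magnitude at most $\|D\|$.

**Case (b): $\lambda>0$ and Line 1 returns.** Again $r=0$. Writing $D_Q$ cell by cell gives at most $4B^2<4\Phi(b)/(\eta^2\lambda)$ rectangles, with coefficients of magnitude at most $\|D\|$.

**Case (c): $\lambda>0$ and $\Phi(b)\le\eta^2\lambda B^2$.** Part 1 is the stopping condition of the loop. Since $b$ minimizes $\Phi$, every local tree $t$ satisfies
$$\|t-b\|\le\|t-D_Q\|+\|D_Q-b\|\le2\sqrt{\Phi(t)}. \tag{4}$$
A round that uses $t$ replaces $r$ by $r'=r-\sigma\frac\eta4\Pi_Q(t-b)$. By the loop condition, (4), and $\Pi_Qr=r$,
$$\|r'\|^2\le\|r\|^2-\frac{\eta^2}{2}\Phi(t)+\frac{\eta^2}{4}\Phi(t)=\|r\|^2-\frac{\eta^2}{4}\Phi(t).$$
Initially $\|r\|^2\le\|D_Q-b\|^2\le\Phi(b)$. The trees $t_1,t_2,\dots$ used by the loop therefore satisfy
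$$\sum_i\Phi(t_i)\le4\Phi(b)/\eta^2. \tag{5}$$

*Number of rounds.* The loop condition implies $\Pi_Q(t_i-b)\ne0$, so $t_i$ or $b$ has a paid leaf. Since $\Phi(t_i)\ge\Phi(b)$, in both cases $\Phi(t_i)\ge\lambda$. By (5), there are at most $4B^2$ rounds.

*Size.* The output is $f=\alpha b+\frac\eta4\sum_i\sigma_it_i$, where $|\alpha|\le1+\eta B^2\le2B^2$. By (5), $\sum_i\kappa(t_i)\le4\Phi(b)/(\eta^2\lambda)$. By Lemma 4, each paid leaf contributes at most four rectangles to $\Pi_Qf$, and the other leaves contribute none.

*Coefficients.* The loop condition, (4), and $\|r\|\le\|D\|$ give $\eta\Phi(t_i)\le2\|D\|\sqrt{\Phi(t_i)}$. Hence
$$\|t_i\|\le\|D\|+\sqrt{\Phi(t_i)}\le3\|D\|/\eta .$$
The labels of $\frac\eta4t_i$ thus have magnitude at most $\|D\|$, and those of $\alpha b$ at most $4B^2\|D\|$. Lemma 4 now gives Part 2.

*Computational time.* For a fixed sign $\sigma$, put $z=D_Q+\sigma r/(2\eta)$. Completing the square gives
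$$\eta\Phi(t)-\sigma\langle r,t-b\rangle=\eta\big(\|z-t\|^2+\lambda\kappa(t)\big)+c,$$
where $c$ does not depend on $t$. The vector $z$ is constant on cells, so Lemma 7 minimizes this expression. Two calls, one for each sign, either find a tree for Line 3 or show that none exists. The total time is $O(B^2\cdot B^9)$. ∎

**Proof of Theorem 11.**

**Approximation.** Fix a $k$-segmentation $s$ and write $\ell=\ell(D,s)$. By construction,
$$D-g=\sum_{Q\in\mathcal H}r^Q+\sum_{Q\notin\mathcal H}\Pi_QD.$$
Expanding $\ell$ and subtracting (1) gives
$$\ell-\tilde\ell(s)=-2\sum_{Q\in\mathcal H}\langle r^Q,s-b_Q\rangle-2\sum_{Q\notin\mathcal H}\langle\Pi_QD,s\rangle. \tag{6}$$

Let $t^Q$ be the tree that Lemma 8 gives for $s$ and $Q$. The residual $r^Q$ is constant on the cells of $Q$ and vanishes outside $Q$. Hence $\langle r^Q,s\rangle=\langle r^Q,s_Q\rangle=\langle r^Q,t^Q\rangle$. We obtain
$$\sum_{Q\in\mathcal H}|\langle r^Q,s-b_Q\rangle|\le\eta\sum_{Q\in\mathcal H}\Phi_Q(t^Q)\le\eta\,(L^2\ell+\lambda K)\le2L^2\eta\,\ell,$$
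where the first inequality is by Lemma 10, the second by Lemmas 4 and 8, and the third by Lemma 9. Substituting this bound and Lemma 5 into (6) yields
$$|\ell-\tilde\ell(s)|\le(4L^2+4)\,\eta\ell=488\,\eta\ell\le\varepsilon\ell .$$

**Size.** By Lemmas 4, 9 and 10,
$$|C|\le3k/\varepsilon^2+8K+32K/\eta^2=O(k/\varepsilon^2).$$

**Computational time.** Line 1 takes $O(N)$ time, by Lemma 4 and linear-time selection among the $O(N)$ windows.

In Line 2, the tables $e_Q$, their convex minorants and the trees $b_Q$ take $O(B^9)$ time per heavy window. The price $\lambda$ requires one selection among $|\mathcal H|B^2$ numbers.

Lines 3–5 take $O(B^{11})$ time per heavy window, plus $O(N)$. Since $|\mathcal H|=O(k/\varepsilon^2)$ and $L=11$, inequality (2) gives $|\mathcal H|B^{11}=O(N)$. ∎

**Proof of Corollary 12.** If $D$ is itself a $k$-segmentation, store its blocks and labels. Otherwise, every $k$-segmentation $s$ has a block that contains two different integer labels of $D$. Thus $\ell=\ell(D,s)\ge1/2$, and
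$$\|s\|\le\|D\|+\sqrt\ell\le2(\|D\|+1)\,\ell .$$

Apply Theorem 11 with $\varepsilon/2$. By Lemmas 4 and 10, all coefficients have magnitude $N^{O(1)}$. So does $\Gamma$, which is the estimate for the zero tree. Rounding these numbers to multiples of $\zeta$ changes (1) by at most
$$\zeta\big(1+2|C|\sqrt N\,\|s\|\big)\le\zeta N^{O(1)}\ell .$$
Since $\varepsilon\ge N^{-1/2}$, some $\zeta=N^{-O(1)}$ makes this at most $\varepsilon\ell/2$. Every rounded number and every corner then takes $O(\log N)$ bits. ∎

## D Lower Bounds

**Proof of Theorem 13.** The grid contains $P=\lfloor n/2\rfloor\lfloor m/2\rfloor\ge4$ disjoint $2\times2$ squares whose corners have even coordinates. Put
$$q=\min\Big\{\Big\lfloor\frac{k-1}{7}\Big\rfloor,\Big\lfloor\frac P4\Big\rfloor\Big\},\qquad M=\min\Big\{\Big\lfloor\frac{q}{4\varepsilon^2}\Big\rfloor,P\Big\},\qquad\theta=\sqrt{q/M}.$$
Then $1\le q\le M/4$, $\theta\ge2\varepsilon$, $M\le N/4$ and $M=\Theta(S)$.

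*Part 1.* Let $D$ equal $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ on $M$ of the squares, and zero elsewhere. This pattern is orthogonal to $\mathbf 1_R$ unless the center of the square is a corner of $R$.

Suppose that $4|C|\le M-q$. Then there are $q$ of these squares whose centers are not corners of any rectangle of $C$. Let $s$ equal $D/\theta$ on them, and zero elsewhere. Each square can be isolated by four cuts at even coordinates and split into entries by three more. So $s$ and $-s$ are $k$-trees.

Since $\langle g,s\rangle=0$, formula (1) gives them the same estimate. Their losses are $8M(1-\theta)$ and $8M(1+\theta)$. A common estimate requires $(1-\varepsilon)(1+\theta)\le(1+\varepsilon)(1-\theta)$, that is, $\theta\le\varepsilon$. This contradicts $\theta\ge2\varepsilon$, so $|C|>3M/16$.

*Part 2.* Choose $M$ disjoint groups of $w=\lfloor N/M\rfloor\ge4$ entries each. Consider the $w^M$ signals that have a single $1$ in each group and zeros elsewhere.

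Suppose that two of them, $D$ and $D'$, differ in at least $q$ groups. Choose $q$ entries at which $D=1$ and $D'=0$. Let $s$ equal $1/\theta$ on these entries and zero elsewhere. This is a tree with at most $4q+1\le k$ leaves, and
$$\ell(D,s)=2M(1-\theta),\qquad\ell(D',s)=2M .$$
Since $(1+\varepsilon)(1-\theta)<1-\varepsilon$, the two signals need different encodings.

All signals with a given encoding thus differ from any one of them in fewer than $q\le M/4$ groups. There are at most $2^Mw^{M/4}\le w^{3M/4}$ such signals. Hence at least $w^{M/4}$ encodings are used, and one of them has $\Omega(M\log w)=\Omega(S\log(2N/S))$ bits. ∎

**Proof of Theorem 14.** Put $q=\lfloor(k-1)/2\rfloor$, $M=\lfloor q/(100\varepsilon)^2\rfloor\ge q$ and $a=\sqrt{M/q}$, so that $\varepsilon a\le1/100$. Divide a $3M\times3M$ grid into $M^2$ tiles of size $3\times3$. *Mark* the $M$ rows and $M$ columns through the centers of the tiles, and let $D$ be the indicator of their union.

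Fix a stable partition, and let $\bar D$ be obtained by averaging $D$ over each block. Permuting labels preserves the norm, so $\ell(D',s)-\ell(D,s)=2\langle D-D',s\rangle$. Averaging over all permutations within blocks gives, for every $k$-tree $s$,
$$2\langle D-\bar D,s\rangle\le\varepsilon\,\ell(D,s).$$

Take $s=a\mathbf 1_Z$, where $Z$ is a union of $q$ marked rows. This is a $k$-tree, and $\ell(D,s)\le\|D\|^2+\|s\|^2\le9M^2$. The sum of $1-\bar D$ over $Z$ is therefore at most $9\varepsilon M^2/(2a)$. Averaging over $Z$ and using $M/q=a^2$, the sum over all marked rows is at most $\frac92\varepsilon aM^2$. The same holds for columns. Since $1-\bar D\ge0$,
$$\sum_{x:\,D(x)=1}\big(1-\bar D(x)\big)\le0.09\,M^2. \tag{7}$$

Now consider a tile with no vertex of the partition in its interior. Every block that meets the tile spans it horizontally or vertically. As blocks do not overlap, they all span it in the same direction, say horizontally.

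The block that contains the top middle entry $x$ of the tile then meets an unmarked row and an unmarked column. In any interval of indices that contains an unmarked index, at least half of the indices are unmarked. So at least a quarter of the entries of this block are zeros. Thus $1-\bar D(x)\ge1/4$, while $D(x)=1$.

By (7), there are at most $0.36M^2$ such tiles. Each of the other tiles has a vertex in its interior, so the partition has at least $0.16M^2=\Omega(k^2/\varepsilon^4)$ blocks. ∎
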